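# Exact convergence rates and a Bahadur–Kiefer law for smoothing spline M-estimates with bounded monotone score

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shang (2010) obtained convergence rates and Bahadur type representations for consistent smoothing spline M-estimates of a very smooth univariate function, and asked whether the optimal rate is attainable at low smoothness. We answer this for convex losses with bounded derivative, such as the Huber and quantile losses. We work on $[0,1]^p$ with a penalty of order $m>p/2$, a design density bounded above and below, independent errors with a smooth expected score, and a deterministic penalty parameter tending to zero. Put $\nu=p/(2m)$. In the Sobolev scale generated by the penalty, we find the exact worst-case rate over a ball of any order $d>0$, in every norm of order $0\le b<\min\{d,2-\nu\}$. Stone's rate is attainable if and only if $\nu\le d\le b+2$. For discontinuous scores we also find the exact order and limiting constant of the Bahadur remainder in all norms of order $0\le b<2-\nu$. This requires a continuous regression function and design density, a sufficiently small bias, and a local sample size growing faster than $\log n$.

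**AMS subject classifications:** Primary 62G08, 62G35; secondary 62G20.

**Keywords and phrases:** Smoothing spline, M-estimate, exact convergence rate, Bahadur–Kiefer representation, quantile loss, Huber's loss.

## 1. Introduction

Suppose that we observe independent pairs $(X_i,Y_i)$ with

$$Y_i=\theta_0(X_i)+e_i,\qquad i=1,\dots,n,$$

where $X_i\in\mathbb I=[0,1]^p$. For a convex loss $\rho$ and an integer $m>p/2$, a smoothing spline M-estimate is any

$$\hat\theta\in\arg\min_{\theta\in H^m(\mathbb I)}\Big\{\frac1n\sum_{i=1}^n\rho(Y_i-\theta(X_i))+\frac\lambda2\int_{\mathbb I}|\nabla^m\theta|^2\Big\}.\tag{1.1}$$

Smoothness is counted in units of $m$ derivatives: $\theta_0$ has order $d$, and the error is measured in a norm of order $b$. Put $\nu=p/(2m)$.

Smooth losses were treated by Cox (1983) and Cox and O'Sullivan (1990). Shang (2010, Theorem 3.1) considered Lipschitz scores $\rho'$ for $p=1$, $d>2+\nu$ and $\nu<b<1-\nu$, assuming consistency in $H^m$. That paper left small $d$ open and conjectured an extension to $p>1$. For nonsmooth convex losses, Kalogridis (2020) proved optimal rates for $p=1$ and $d\in\{1,2\}$, and Kalogridis (2022) treated thin-plate splines with $d=1$. Kalogridis (2026) gives $L^2$ rates for general kernels, under an embedding condition that here means $\nu<d\le1$. More is known for least squares: see Fischer and Steinwart (2020) for Sobolev norms, Zhang et al. (2023) for $L^2$ optimality at arbitrarily small $d$, and Li et al. (2024) for saturation at large $d$.

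Our first result gives matching upper and lower bounds for all $d>0$ and $0\le b<\min\{d,2-\nu\}$ when the score is bounded. Consistency is not assumed. Below $d=\nu$ the worst-case bias has the exact order $\lambda^{(d-b)/(2+\nu-d)}$, in place of the least squares order $\lambda^{(d-b)/2}$.

Our second result concerns linearization. For sample quantiles, Kiefer (1967) found the exact size of the remainder in the representation of Bahadur (1966), and Csörgő and Shi (2005) gave integrated versions. For splines, Portnoy (1997) obtained a local representation. Shang (2010) bounded the remainder in Sobolev norms, assuming a known uniform rate when the score is discontinuous. Shang and Cheng (2013) treated three times differentiable criteria. Cattaneo et al. (2024) obtained uniform remainder bounds for partition-based M-estimates. We know of no earlier exact result for the remainder of (1.1). With $N=n\lambda^\nu$, and under the conditions of Theorem 3.4, we show that its norm for a discontinuous score is asymptotic to an explicit multiple of $\lambda^{-b/2}N^{-3/4}$.

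Section 2 gives the assumptions, Section 3 the results and Section 4 examples. Section 5 collects analytic tools, and Section 6 states what remains open. The proofs are in Appendices A and B.

## 2. Notation and assumptions

Let $\psi$ be the right derivative of $\rho$, and put $\zeta(t)=-E\psi(e-t)$.

**Assumption A.1.** *The pairs $(X_i,e_i)$ are iid, $e_i$ is independent of $X_i$, and $X_i$ has a density $f$ bounded away from $0$ and $\infty$ on $\mathbb I$.*

**Assumption A.2.** *$\psi$ is bounded and nondecreasing, and $\sigma^2=E\psi(e)^2>0$. The function $\zeta$ has a bounded Lipschitz derivative, $\zeta(0)=0$ and $\zeta'(0)=1$.*

If $\zeta'(0)>0$, dividing $\rho$ and $\lambda$ by $\zeta'(0)$ achieves the last normalization. The errors need not have moments. Put $h=\lambda^{1/(2m)}$, so that $N=nh^p$.

**Assumption A.3.** *$\lambda=\lambda_n\in(0,1]$ is deterministic, $\lambda\to0$ and $N/\log n\to\infty$.*

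The next two alternatives are used only where mentioned.

**Assumption A.4.** *$\psi$ is Lipschitz, and is continuously differentiable on an open set that contains $e$ almost surely.*

**Assumption A.4′.** *$|t|^{-1}E\{\psi(e-t)-\psi(e)\}^2\to\kappa>0$ as $t\to0$.*

Let $V(u,v)=\int uvf$ and

$$J(u,v)=\int\nabla^mu\cdot\nabla^mv=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\int\partial^\alpha u\,\partial^\alpha v,\qquad J(u)=J(u,u).$$

There is a $V$-orthonormal basis $(\phi_\mu)_{\mu\ge1}$ with $J(\phi_\mu,v)=\gamma_\mu V(\phi_\mu,v)$ for all $v\in H^m$, and $1+\gamma_\mu\asymp\mu^{1/\nu}$ (Edmunds and Triebel, 1996). Write $u_\mu=V(u,\phi_\mu)$ and

$$\|u\|_b^2=\sum_\mu(1+\gamma_\mu)^bu_\mu^2,\qquad\Theta_b=\{u:\|u\|_b<\infty\}.$$

Up to equivalent norms, this is the scale used by Shang (2010). For $0\le b\le1$, interpolation gives $\Theta_b=H^{mb}(\mathbb I)$. For larger $b$, membership may include natural boundary conditions.

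Let $s_\mu=(1+\lambda\gamma_\mu)^{-1}$. The reproducing kernel of $V+\lambda J$ is $K_x(y)=K(x,y)=\sum_\mu s_\mu\phi_\mu(x)\phi_\mu(y)$. Define the linear bias, the linear stochastic term and the remainder by

$$\beta=\sum_\mu(s_\mu-1)\theta_{0,\mu}\phi_\mu,\qquad L=\frac1n\sum_i\psi(e_i)K_{X_i},\qquad R=\hat\theta-\theta_0-\beta-L.$$

This $R$ is the remainder studied by Shang (2010), whose $\lambda/n$ corresponds to our $\lambda$.

Under A.2, $\rho(t)\to\infty$ as $|t|\to\infty$, so (1.1) has a solution. Any measurable choice is allowed. The function $\theta_0$ may depend on $n$, so our $O_p$ bounds are uniform over the stated classes. The letters $c,C$ denote positive constants independent of $n$, and "whp" means with probability tending to one.

## 3. Main results

### 3.1. Convergence rate

**Theorem 3.1.** *Let A.1–A.3 hold and let $0\le b<\min\{d,2-\nu\}$. Put*

$$q=\min\Big\{1,\ \frac{d-b}{2+(\nu-d)_+}\Big\},\qquad r_n=n^{-1/2}\lambda^{-(b+\nu)/2}+\lambda^q.$$

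*(i) If $\|\theta_0\|_d\le1$, then $\|\hat\theta-\theta_0\|_b=O_p(r_n)$.*

*(ii) There are $c>0$ and functions $\theta_0=\theta_{0,n}$ with $\|\theta_0\|_d\le1$ such that $\liminf_n\Pr(\|\hat\theta-\theta_0\|_b\ge cr_n)>0$.*

*(iii) If $d\le\nu$, $\|\theta_0\|_d\le1$ and $\|\theta_0\|_\infty=O(1)$, then (i) holds with $q$ replaced by $(d-b)/2$.*

**Corollary 3.2.** *Let A.1 and A.2 hold, with $b,d,q$ as above. The choice $\lambda\asymp n^{-1/(2q+b+\nu)}$ gives*

$$\|\hat\theta-\theta_0\|_b=O_p\big(n^{-q/(2q+b+\nu)}\big)$$

*uniformly over $\|\theta_0\|_d\le1$. No deterministic sequence $\lambda\to0$ replaces $O_p$ by $o_p$ uniformly over this ball. In particular, the rate $n^{-m(d-b)/(2md+p)}$ of Stone (1982) is attainable in this sense if and only if $\nu\le d\le b+2$.*

**Remark 3.1.** For bounded monotone scores, this settles the problem in Remark 3.1 of Shang (2010) and gives the multivariate extension. It also shows that the bias exponent $(d-b)/2$ in Theorem 3.1 of that paper requires $d\le b+2$. Inequality (B.7) there needs this restriction.

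**Remark 3.2.** The range $b<2-\nu$ cannot be enlarged. If $\|\hat\theta\|_{2-\nu}<\infty$, the combination of point evaluations in (A.1) below is bounded on $\Theta_\nu=H^{p/2}$. It must then vanish, so $\hat\theta$ is a polynomial of degree less than $m$.

### 3.2. Bahadur type representation

**Theorem 3.3.** *Let A.1–A.3 hold, let $\theta_0$ range over a compact subset of $C(\mathbb I)$, and let $0\le b<2-\nu$. Then*

$$\lambda^{b/2}\|R\|_b=O_p\big(N^{-3/4}+N^{-1/2}\|\beta\|_0^{1/2}+\|\beta\|_{L^4}^2\big).\tag{3.1}$$

*If A.4 also holds, then*

$$\lambda^{b/2}\|R\|_b=O_p\big(N^{-1}+\|\beta\|_{L^4}^2\big).\tag{3.2}$$

The order $N^{-3/4}$ is exact. Let $Z$ be standard normal, and put

$$I_b=(2\pi)^{-p}\int_{\mathbb R^p}\frac{|y|^{2mb}}{(1+|y|^{2m})^2}\,dy .$$

**Theorem 3.4.** *In addition to the conditions for (3.1), let A.4′ hold, let $f$ be continuous, and suppose that*

$$\|\beta\|_0=O(N^{-1/2}),\qquad\|\beta\|_{L^4}^2=o(N^{-3/4}).\tag{3.3}$$

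*Then, for every $0\le b<2-\nu$,*

$$N^{3/2}\lambda^b\|R\|_b^2=\kappa I_b\Gamma_n+o_p(1),\qquad \Gamma_n=\int_{\mathbb I}f^\nu\,E\big|N^{1/2}\beta+\sigma I_0^{1/2}f^{(\nu-1)/2}Z\big|\,dx.$$

*The numbers $\Gamma_n$ are bounded away from $0$ and $\infty$. If $\|\beta\|_0=o(N^{-1/2})$, they converge to $\sigma(2I_0/\pi)^{1/2}\int f^{(3\nu-1)/2}$.*

**Remark 3.3.** If $\|\theta_0\|_d\le1$, the definition of $\beta$ gives $\|\beta\|_a\le\lambda^{\min\{1,(d-a)/2\}}$ for $0\le a\le d$. For $d>\nu$ the ball is compact in $C(\mathbb I)$, and the embedding $\Theta_{\nu/2}\subset L^4$ gives

$$\|\beta\|_{L^4}^2\le C\lambda^{\min\{2,d-\nu/2\}}.\tag{3.4}$$

Hence (3.3) holds if $2\nu<d\le2$ and $\lambda=O(n^{-1/(d+\nu)})$. This includes the rate-optimal $\lambda$.

**Remark 3.4.** Let $p=1$. Even if a uniform rate $N^{-1/2}$ is inserted, the bound (3.7) of Shang (2010) exceeds the order in Theorem 3.4 by at least the factor $h^{1/2-m}N^{1/(4m)}$. For smooth criteria, Theorem 3.4 of Shang and Cheng (2013) requires $nh^2\to\infty$, and its bound is at least $N^{-1}h^{-1+1/(4m)}$. Under our assumptions, (3.2) gives $N^{-1}$ whenever $\|\beta\|_{L^4}=O(N^{-1/2})$.

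## 4. Examples

Suppose that $e$ has a bounded Lipschitz density $f_e$ with $f_e(0)>0$.

**Example 4.1.** For symmetric errors, Huber's score $\psi(t)=\max\{-k,\min(k,t)\}/\Pr(|e|<k)$ satisfies A.2 and A.4. Take $p=1$ and $m=2$. Over a ball of $H^{1/4}$, the best $L^2$ rate of the estimate is $n^{-4/25}$, whereas Stone's rate is $n^{-1/6}$. The latter is attained over uniformly bounded subsets of the ball.

**Example 4.2.** If $\Pr(e\le0)=\alpha\in(0,1)$, the quantile score $\psi(t)=\{\alpha-1(t<0)\}/f_e(0)$ satisfies A.2 and A.4′, with $\kappa=1/f_e(0)$ and $\sigma^2=\alpha(1-\alpha)/f_e(0)^2$. For the cubic median spline with uniform design, the conditions of Theorem 3.4 and $\|\beta\|_0=o(N^{-1/2})$ give

$$(nh)^{3/2}\int_0^1R^2\ \xrightarrow{\ \Pr\ }\ \frac{(3\sqrt2/16)^{3/2}}{\sqrt{2\pi}\,f_e(0)^2}.$$

## 5. Theoretical framework

The tools in this section are of a standard kind. Exponential weights are used as in Agmon (1982). Decay and local limits of univariate spline kernels go back to Silverman (1984) and Nychka (1995).

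### 5.1. Local inequalities and the kernel

For dyadic $\epsilon\le1$, let $\mathcal B_\epsilon$ be the partition of $\mathbb I$ into dyadic cubes with side in $(\epsilon h/2,\epsilon h]$. We write $|B|$ for volume.

**Proposition 5.1.** *(i) For a cube $Q$ of side $t$, put $|u|_Q^2=t^{-p}\int_Q(u^2+t^{2m}|\nabla^mu|^2)$. For $x,y\in\bar Q$,*

$$|u(x)|\le C|u|_Q,\qquad|u(x)-u(y)|\le C(|x-y|/t)^{1/2}|u|_Q.$$

*(ii) If $0<r\le1$, $|\epsilon|\le1$ and $w(y)=\exp\{\epsilon(1+|y-x|^2/r^2)^{1/2}\}$, then*

$$\int w^{-1}|\nabla^m(wu)-w\nabla^mu|^2\le C\epsilon^2\int w(|\nabla^mu|^2+r^{-2m}u^2).$$

Put $\|u\|_{b,\lambda}^2=\sum_\mu s_\mu^{-b}u_\mu^2$. This norm increases with $b$ and dominates $\lambda^{b/2}\|u\|_b$. Also $\|u\|_{1,\lambda}^2=V(u,u)+\lambda J(u)$. Let $K^{(a)}(x,y)=\sum_\mu s_\mu^a\phi_\mu(x)\phi_\mu(y)$. For a finite signed measure $\pi$, let $K\pi=\int K_y\,d\pi(y)$.

**Proposition 5.2.** *Let A.1 hold and $\lambda\le1$.*

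*(i) If $\nu<a\le1$ or $a$ is a positive integer, then $|K^{(a)}(x,y)|\le Ch^{-p}e^{-c|x-y|/h}$.*

*(ii) If $b<2-\nu$, then $\|K\pi\|_{b,\lambda}^2\le C\sum_{B\in\mathcal B_\epsilon}|\pi|(B)^2/|B|$, with $C$ independent of $\epsilon$. In particular, $\|K_x\|_{b,\lambda}^2\le Ch^{-p}$.*

*(iii) If $f$ is continuous, $x$ is interior and $j\ge1$ is an integer, then as $\lambda\to0$,*

$$h^pK^{(j)}(x,x)\to k_jf(x)^{\nu-1},\qquad k_j=(2\pi)^{-p}\int(1+|y|^{2m})^{-j}dy.$$

### 5.2. Local averages

Let $P$ be the law of $(X,e)$ and $P_n$ the empirical law. For numbers $y_i$, we write $P_ny$ for their average and $yP_n$ for the measure $n^{-1}\sum_iy_i\delta_{X_i}$. Likewise, $uP$ is the measure $uf\,dx$.

**Proposition 5.3.** *Let A.1–A.3 hold and fix $\epsilon$.*

*(i) $\|L\|_\infty=o_p(1)$ and $E\|L\|_{1,\lambda}^2\le C/N$. If $\theta_0$ ranges over a compact subset of $C(\mathbb I)$, then $\|\beta\|_\infty\to0$.*

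*(ii) For each fixed bounded $F$, $\max_{B\in\mathcal B_\epsilon}|B|^{-1}|(P_n-P)\{F(e)1_B\}|=o_p(1)$.*

*(iii) The variables $\xi_B=|B|^{-1}\sup_t|(P_n-P)\{\psi(e-t)1_B\}|$, $B\in\mathcal B_\epsilon$, satisfy $\max_B\xi_B=o_p(1)$ and $E\xi_B^2\le C_\epsilon/N$.*

In particular, the design event $\mathcal D=\{P_n1_B\le C|B|\text{ for all }B\in\mathcal B_1\}$ holds whp. On $\mathcal D$, for $a$ as in Proposition 5.2(i),

$$\max_{i,j}\frac{|K^{(a)}(X_i,X_j)|}{n}\le\frac CN,\qquad\max_i\sum_j\frac{|K^{(a)}(X_i,X_j)|}{n}\le C.\tag{5.1}$$

## 6. Conclusion and future work

For bounded monotone scores we have determined the worst-case rate of (1.1) and, under A.4′ and (3.3), the exact size of the Bahadur remainder. We have not proved a lower bound matching (3.2), nor treated data-driven $\lambda$. Shang (2010) also allows nonmonotone or unbounded scores and approximate roots, at the price of assuming consistency. Those cases are not covered here.

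## Appendix A: Proofs of the results in Section 3

Put $z=\hat\theta-\theta_0$. By convexity there are subgradients $\hat\psi_i$ of $\rho$ at $e_i-z(X_i)$ with

$$\lambda J(\hat\theta,v)=P_n(\hat\psi v),\qquad v\in H^m.\tag{A.1}$$

Let $\hat D_i=\psi(e_i)-\hat\psi_i$ and $D_i(t)=\psi(e_i)-\psi(e_i-t)$. These are bounded, $ED_i(t)=\zeta(t)$, and

$$\hat D_i\ge D_i(t)\ \text{ if }z(X_i)>t,\qquad\hat D_i\le D_i(t)\ \text{ if }z(X_i)<t.\tag{A.2}$$

The reproducing property turns (A.1) into

$$\lambda J(\hat\theta-L,v)+P_n(\hat Dv)=V(L,v).\tag{A.3}$$

Assumptions A.1–A.3 are in force in the four lemmas. The first controls the error where it is small.

**Lemma A.1.** *Let $W=\lambda J(\hat\theta)+\int\min(z^2,1)+\|L\|_0^2$. For deterministic $\bar\theta\in H^m$ and $g=\bar\theta-\theta_0$,*

$$W=O_p\{N^{-1}+\|g\|_0^2+\lambda J(\bar\theta)\}.$$

*Proof.* Put $v=\hat\theta-\bar\theta$, $g_i=g(X_i)$ and $\Xi_i=|g_i|\{D_i(|g_i|)-D_i(-|g_i|)\}$. Then $z=v+g$ and $E\Xi_i\le C\|g\|_0^2$. For $t$ between $0$ and $v(X_i)$,

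$$\hat D_iv(X_i)\ge tD_i(t/2)-3\Xi_i.\tag{A.4}$$

To see this, take $v(X_i)>0$; the other sign is symmetric. By (A.2), $\hat D_i\ge D_i(-|g_i|)$, and $\hat D_i\ge0$ if $v(X_i)>|g_i|$. So the left side is at least $-\Xi_i$. If $|g_i|<t/2$, it is at least $tD_i(t/2)$. Otherwise $tD_i(t/2)\le2\Xi_i$.

Let $\Lambda(t)=\min(t^2,|t|)$. Then $t\zeta(t/2)\ge c\Lambda(t)$, and

$$|yt|\le\delta\Lambda(t)+y^2/\delta\qquad\text{if }|y|\le\delta.\tag{A.5}$$

For $B\in\mathcal B_\epsilon$, let $t_B$ be the value of $v$ on $\bar B$ nearest to zero. For $Q\in\mathcal B_1$, Proposition 5.1(i) gives

$$\sup_Q|v|\le\max_{B\subset Q}|t_B|+C\epsilon^{1/2}\Big\{\sup_Q|v|+\Big(\frac\lambda{|Q|}\int_Q|\nabla^mv|^2\Big)^{1/2}\Big\}.$$

Fix $\epsilon$ small enough to absorb the supremum. Then $\int\Lambda(v)\le C\{\sum_B|B|\Lambda(t_B)+\lambda J(v)\}$. By (A.4), (A.5) and Proposition 5.3(iii), whp

$$P_n(\hat Dv)\ge c\sum_B|B|\Lambda(t_B)-C\sum_B|B|\xi_B^2-3P_n\Xi.$$

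Finally, (A.3) gives $\lambda J(v)+P_n(\hat Dv)=V(L,v)+\lambda J(L-\bar\theta,v)$. For each fixed $\delta>0$, (A.5) bounds the right side whp by

$$C\delta\int\Lambda(v)+\tfrac12\lambda J(v)+C_\delta\{\|L\|_{1,\lambda}^2+\lambda J(\bar\theta)\}.$$

Taking $\delta$ small bounds $\int\Lambda(v)+\lambda J(v)$, and hence $W$, as claimed. ∎

Where the error is large, the loss has no curvature. We handle this region by a stopping argument of Calderón–Zygmund type. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, with functions extended by zero. It is bounded on $L^a$ for $a>1$ (Stein, 1970). Let $\mathbb B(x,r)$ be the closed ball intersected with $\mathbb I$. For $\bar\theta\in H^m$, put $g=\bar\theta-\theta_0$, $u=\hat\theta-L-\bar\theta$ and

$$G=G_1+G_2,\qquad G_1=\sum_{B\in\mathcal B_1}\frac{P_n(|g|1_B)}{|B|}1_B,\qquad G_2=\lambda|\nabla^m\bar\theta|^2.$$

**Lemma A.2.** *There are $C_0\ge1$ and $C$ such that, for each fixed $\delta\in(0,1]$, the following holds whp for all $\bar\theta$ simultaneously. If $|u(x)|\ge C_0\delta$, there is $r$ with $\min\{1,h(|u(x)|/\delta)^{1/(2m)}\}\le r\le1$ and*

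$$\delta|u(x)|+\lambda r^{-p}\int_{\mathbb B(x,5r)}|\nabla^mu|^2\le C\inf_{\mathbb B(x,r)}\mathcal MG.$$

*Consequently, $\|z\|_\infty=o_p(1)$ if $\theta_0$ ranges over a compact subset of $C(\mathbb I)$.*

*Proof.* Let $\eta\le1/2$ be a dyadic constant. Until it is chosen, $c$ and $C$ do not depend on it. By Proposition 5.3 we may assume that $\mathcal D$ holds, that $\|L\|_\infty\le\eta^{2m}\delta^2$, and that $P_n\{|D(\pm\delta)|1_B\}\ge c\delta|B|$ for all $B\in\mathcal B_1$.

Let $\varrho$ be the largest number $2^j$, $j\in\mathbb Z$, for which

$$\max_{\mathbb B(x,\varrho)}|u|\ge A:=\delta(\eta\varrho/h)^{2m},$$

and put $r=\min(\varrho,1)$. Maximality gives

$$|u(x)|<4^mA,\qquad|u(y)|\le CA(1+|y-x|/\varrho)^{2m}\quad(y\in\mathbb I).$$

The first inequality yields the lower bound on $r$, and also $A\ge4^{-m}C_0\delta$.

*Upper bound on the local energy.* If $\varrho\le1$, let $w$ be the weight of Proposition 5.1(ii) with a small fixed $\epsilon<0$. If $\varrho>1$, let $w=1$. In both cases $\int w|u|^k\le CA^kr^p$ for $k=0,1,2$, and

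$$\lambda J(u+\bar\theta,wu)\ge\frac\lambda2\int w|\nabla^mu|^2-C\int wG_2-C\lambda\varrho^{-2m}\int wu^2.$$

The last term is at most $C\eta^{2m}\delta Ar^p$ in size, and so is $V(L,wu)$. Since $z=u+g+L$, (A.2) gives $\hat D_iu(X_i)\ge-C(|g_i|+\delta^2)$. Since $r\ge h$, the weight varies by a bounded factor on each cube of $\mathcal B_1$. Thus (A.3) with $v=wu$ gives

$$\mathcal E:=\lambda\int w|\nabla^mu|^2+P_n\{w(\hat Du)_+\}\le C(\eta^{2m}\delta A+\delta^2)r^p+C\int wG.\tag{A.6}$$

*Lower bound.* Choose $x_1\in\mathbb B(x,\varrho)$ with $|u(x_1)|\ge A$, say $u(x_1)\ge A$. Let $Q\subset\mathbb I$ be a dyadic cube of side $\eta r$ containing $x_1$. On $Q$ we have $w\ge c$ and $|u|\le CA$. We claim that

$$\mathcal E\ge c\eta^p\delta Ar^p-C\int wG.\tag{A.7}$$

If $(\eta r)^{2m-p}\int_Q|\nabla^mu|^2\ge A^2$, this follows from $\lambda A\ge\delta(\eta r)^{2m}$.

Otherwise $|u|_Q\le CA$. By Proposition 5.1(i), $u\ge A/2$ on a dyadic subcube $Q'$ of side $c\eta r$. The number $\eta r$ equals $h(A/\delta)^{1/(2m)}$ or $\eta$. So for large $C_0$ and $n$, $Q'$ is a union of cubes of $\mathcal B_1$, and $A>8\delta$. For $X_i\in Q'$,

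$$\{\hat D_iu(X_i)\}_+\ge\tfrac12AD_i(\delta)-C|g_i|.$$

Indeed, $|g_i|\le A/4$ implies $z(X_i)>\delta$, and otherwise the right side is negative for large $C$. Summing over $Q'$ proves (A.7).

*Conclusion.* Because $2m>p$, we can choose $\eta$ small and then $C_0$ large so that (A.6) and (A.7) give $\delta Ar^p+\mathcal E\le C\int wG$. Summation over annuli gives $\int wG\le Cr^p\mathcal MG(y)$ for $y\in\mathbb B(x,r)$. This proves the first assertion.

For the second, choose $\bar\theta$ from a finite set of polynomials so that $\|g\|_\infty\le\delta^2$. Then $G\le C\delta^2$ whp, so $\|z\|_\infty\le C\delta$ whp. ∎

The remaining lemmas use leave-one-out decoupling, a familiar device in M-estimation (see, e.g., El Karoui et al., 2013). Put $U=\beta+L$ and $H_{ij}=K(X_i,X_j)/n$. For an index set $I\ni i$ of size at most four, put

$$U_i^I=\beta(X_i)+\sum_{j\notin I}H_{ij}\psi(e_j),\qquad U_i=U_i^{\{i\}},\qquad\varepsilon_i=|\beta(X_i)|+N^{-1/2}.$$

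Let $E_X$ denote expectation given the design, and $E^I$ expectation given the design and $(e_j)_{j\notin I}$. On $\mathcal D$, (5.1) gives

$$|U_i^I-U(X_i)|\le C/N,\qquad E_X(U_i^I)^4\le C\varepsilon_i^4.\tag{A.8}$$

Call $F(e,u)$ *admissible* if $|F|\le C$, $EF(e,u)=0$, and $E\sup_{|s|\le t}|F(e,u+s)-F(e,u)|\le Ct$ for all $u$ and $t>0$. By monotonicity of $\psi$, the function $\chi(e,u)=\psi(e-u)+\zeta(u)$ is admissible.

**Lemma A.3.** *Let $F$ be admissible. Put $\eta_i=F(e_i,U_i)$, $\eta_i^I=F(e_i,U_i^I)$ and $a_I=N^{-1}+\max_{i\in I}E^I|\eta_i^I|$. Write any distinct indices as $1,2,3,4$, and let $I$ be the set of indices in the product. Then*

$$|E^I\eta_1\eta_2|\le CN^{-2},\qquad E^I|\eta_1\eta_2|\le Ca_I^2,\qquad|E^I\eta_1^2\eta_2\eta_3|\le Ca_I^2/N,$$

$$|E^I\eta_1\eta_2\eta_3\eta_4|\le Ca_IN^{-3}+Ca_I^2N^{-1}\max_{i\in\{1,2\},\,j\in\{3,4\}}|H_{ij}|.$$

*Proof.* Write $\eta_i=\eta_i^I+\delta_i$. Then

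$$|\delta_i|\le\bar\delta_i:=\sup_{|s|\le C/N}|F(e_i,U_i^I+s)-\eta_i^I|.$$

Under $E^I$, the pair $(\eta_i^I,\bar\delta_i)$ depends on $e_i$ alone, and $E^I\bar\delta_i\le C/N$. Both $\eta_i^I$ and $\delta_i$ integrate to zero over $e_i$ when all other errors are fixed. Hence, in the expansion of a product over distinct indices, terms with at most one factor $\delta$ have mean zero. This gives the first two bounds.

For the third, use $\eta_1^2=(\eta_1^I)^2+O(\bar\delta_1)$. The error contributes at most $Ca_I^2/N$. In the main part only $(\eta_1^I)^2\delta_2\delta_3$ survives, and it contributes at most $Ca_I/N^2\le Ca_I^2/N$.

In the fourth, terms with three or four factors $\delta$ contribute at most $Ca_IN^{-3}$. There remain the terms $\eta_i^I\eta_j^I\delta_k\delta_l$.

Suppose that exactly one of $k,l$ lies in $\{1,2\}$. Replace $\delta_l$ by $\eta_l^{\{k,l\}}-\eta_l^I$. The new product integrates to zero over $e_k$. Bounding $|\delta_k|$ by $\bar\delta_k$ and integrating first over $e_l$ shows that the replacement costs at most $Ca_I^2|H_{kl}|/N$.

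Otherwise $\{k,l\}$ is $\{1,2\}$ or $\{3,4\}$. Replace $\delta_k$ and then $\delta_l$ by $\eta_k^{\{i,k\}}-\eta_k^I$ and $\eta_l^{\{i,l\}}-\eta_l^I$, which have the same envelopes. The new product integrates to zero over $e_i$. As before, the cost is at most $Ca_I^2(|H_{ik}|+|H_{il}|)/N$. ∎

**Lemma A.4.** *Let $\theta_0$ range over a compact subset of $C(\mathbb I)$. For $B\in\mathcal B_\epsilon$, put $f_B=P(B)/|B|$ and*

$$M_B(t)=\frac1{n|B|}\sum_{X_i\in B}\{\psi(e_i-U_i)-\psi(e_i-U_i-t)\}.$$

*For each fixed $\epsilon$ there are $t_\epsilon>0$ and random $\tau_B\ge1/N$ such that whp*

$$|M_B(t)-f_Bt|\le C(\epsilon|t|+\tau_B)\qquad\text{for all }B\text{ and }|t|\le t_\epsilon.$$

*Here $C$ is independent of $\epsilon$, and $\tau^2:=\sum_B|B|\tau_B^2=O_p(N^{-2}\log N)$. Under A.4 one may take $\tau_B=1/N$.*

*Proof.* By Proposition 5.3(i), $\max_i|U_i|=o_p(1)$. Consider the $O(\log N)$ grid points $t=\pm(1+\epsilon)^j/N$, $j\ge0$, with $|t|\le2\epsilon$. For each, apply Lemma A.3 to $F(e,u)=\chi(e,u)-\chi(e,u+t)$, for which $a_I\le C|t|$. On $\mathcal D$, expansion of the fourth power gives

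$$E_X\Big(\sum_{X_i\in B}\eta_i\Big)^4\le C\big(N|t|+N^2t^2+N^3t^2N^{-1}+N^4t^2N^{-2}\big)\le CN^2t^2.$$

So $S_B(t)=(n|B|)^{-1}\sum_{X_i\in B}\eta_i$ satisfies

$$E_X(|S_B(t)|-\epsilon|t|)_+^2\le(\epsilon t)^{-2}E_XS_B(t)^4\le C_\epsilon N^{-2}.$$

Put $\tau_B=N^{-1}+\max_t(|S_B(t)|-\epsilon|t|)_+$, with the maximum over the grid. This gives the bound on $\tau$. Moreover, whp and uniformly over $B$ and the grid,

$$M_B(t)-S_B(t)=\frac1{n|B|}\sum_{X_i\in B}\{\zeta(U_i+t)-\zeta(U_i)\}=\{f_B+O(\epsilon)\}t.$$

Monotonicity of $M_B$ extends the resulting inequality to all $|t|\le\epsilon$.

Under A.4, consider the infimum and supremum of the difference quotients of $\psi$ on $[e-\delta,e+\delta]$. They are bounded and tend almost surely to $\psi'(e)$ as $\delta\to0$, and $E\psi'(e)=1$. Fix $\delta$ so that both means are within $\epsilon$ of one. Whp, for $0<|t|\le\delta/2$, the ratio $M_B(t)/t$ lies between the corresponding local averages. Now apply Proposition 5.3(ii). ∎

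### Proof of Theorem 3.1

**Step 1: $d>\nu$.** We use Theorem 3.3, whose proof below does not depend on Theorem 3.1. Since

$$\min\{2,d-\nu/2\}>\min\{1+b/2,d/2\}=q+b/2,$$

(3.1) and (3.4) give $\|R\|_b=o_p(r_n)$. Also $\|\beta\|_b\le\lambda^q$ and

$$E\|L\|_b^2=\frac{\sigma^2}n\sum_\mu(1+\gamma_\mu)^bs_\mu^2\asymp n^{-1}\lambda^{-b-\nu}.$$

This proves (i).

For (ii), take $\theta_0=(1+\gamma_\mu)^{-d/2}\phi_\mu$. Choose $\gamma_\mu\asymp1/\lambda$ if $d\le b+2$, and a fixed $\gamma_\mu>0$ otherwise. Then $\|\beta\|_b\asymp\lambda^q$, so $E\|\beta+L\|_b^2\asymp r_n^2$. By independence and Proposition 5.2(ii),

$$E\|L\|_b^4\le Cn^{-2}\sup_x\|K_x\|_b^4\le Cr_n^4.$$

The Paley–Zygmund inequality gives (ii).

**Step 2: upper bounds for $d\le\nu$.** Put $s=md$, $a=mb$ and $t_*=\lambda^{1/(2m+p/2-s)}$. Then $h\le t_*\le1$ and $\lambda^q=t_*^{s-a}$.

Extend $\theta_0$ to $H^s(\mathbb R^p)$ by a bounded extension operator, and remove the frequencies above $1/t$, where $t\le1$. The resulting $\bar\theta_t$ satisfies

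$$\|\bar\theta_t-\theta_0\|_0\le Ct^s,\qquad J(\bar\theta_t)\le Ct^{2s-2m},\qquad\|\nabla^m\bar\theta_t\|_\infty^2\le Ct^{2s-2m-p}.$$

Lemma A.1 with $\bar\theta_h$ gives $W=O_p(N^{-1}+h^{2s})$.

For $h\le t\le t_*$, apply Lemma A.2 with $\delta=1$ and $\bar\theta=\bar\theta_t$. Put $\ell=(t/h)^{2m}$. We have $\int\min(u^2,1)\le C(W+t^{2s})$ and

$$E\|G_1\|_{L^2}^2\le Ct^{2s},\qquad\ell\int G_2\le Ct^{2s},\qquad\|G_2\|_\infty/\ell\le C(t_*/t)^{4m+p-2s}.\tag{A.9}$$

The first bound uses $E\{P_n(|g|1_B)\}^2\le C(|B|+n^{-1})\int_Bg^2$. At each point, either $|u|\le C_0$ or $|u|\le C\mathcal MG$. Taking $t=t_*$ and using the $L^2$ maximal inequality, we obtain

$$\|z\|_0^2=O_p(N^{-1}+t_*^{2s}).\tag{A.10}$$

This is (i) for $b=0$.

For $b>0$, let $\omega(v,t)$ be the supremum of the $L^2$ norms of the $m$th differences of $v$ within $\mathbb I$, over steps of length at most $t/m$. For $0<a<m$, the Besov description of $H^a$ (DeVore and Sharpley, 1993) is

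$$\|v\|_{H^a}^2\asymp\|v\|_0^2+\sum_{t\le1\text{ dyadic}}t^{-2a}\omega(v,t)^2.\tag{A.11}$$

Fix $h\le t\le t_*$, and let $\Omega$ be the set of points within distance $t$ of $\{|u|\ge C_0\ell\}$. An $m$th difference either uses only values $|u|<C_0\ell$, or is taken along a segment in $\Omega$. In the second case, write it as an integral of $\nabla^mu$ along the segment. This gives

$$\omega(u,t)^2\le C\int\min(u^2,\ell^2)+C\ell\lambda\int_\Omega|\nabla^mu|^2.$$

At points with $|u|\ge C_0\ell$, the balls from Lemma A.2 have radius at least $t$, so they cover $\Omega$. On each of them $\mathcal MG\ge c\ell$. By Vitali's lemma, the fivefold dilates of a disjoint subfamily cover $\Omega$. Lemma A.2 therefore gives

$$\lambda\int_\Omega|\nabla^mu|^2\le C\int_{\{\mathcal MG\ge c\ell\}}\mathcal MG.$$

Combining these bounds,

$$\omega(z,t)^2\le C(W+t^{2s})+C\int\min\{(\mathcal MG)^2,\ell\mathcal MG\}.$$

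Let $\alpha=(s-a)/(4m+p-2s)\in(0,1)$, and note that $\min(y^2,\ell y)\le\ell^{1-\alpha}y^{1+\alpha}$. Apply the maximal inequality in $L^2$ to $G_1$ and in $L^{1+\alpha}$ to $G_2$. By (A.9), whp and simultaneously for $h\le t\le t_*$,

$$\omega(z,t)^2\le C\{W+\|G_1\|_{L^2}^2+t^{2s}(t_*/t)^{s-a}\}.$$

For $t>t_*$, use $\omega(z,t)\le C\|z\|_0$ and (A.10). For $t<h$, use

$$\omega(z,t)^2\le C\{t^{2m}J(\hat\theta)+t^{2s}\}\le C\{(t/h)^{2m}W+t^{2s}\}.$$

Sum in (A.11), bounding the sum of the $G_1$ terms through its expectation. The result is $\|z\|_b^2=O_p(h^{-2a}N^{-1}+t_*^{2(s-a)})$, which is (i).

If $\|\theta_0\|_\infty=O(1)$, Lemma A.2 with $\bar\theta=0$ gives $\|z\|_\infty\le C$ whp. Then $\|z\|_0^2\le CW$, and the same summation with $h$ in place of $t_*$ proves (iii).

**Step 3: lower bound for $d\le\nu$.** Fix a nonzero $\Psi\in C_c^\infty((0,1)^p)$. For $t\le1$, put

$$v=\Psi(\cdot/t),\qquad\Phi=t^{2m}(-\Delta)^mv,\qquad\theta_0=c_0t^{s-p/2}\Phi.$$

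Interpolation gives $\|\theta_0\|_d\le1$ for a small $c_0$ independent of $t$. Also $\int\theta_0\Phi=ct^{s+p/2}$. By (A.1), boundedness of $\psi$ and Markov's inequality, with probability at least $1/2$,

$$\Big|\int\hat\theta\Phi\Big|=t^{2m}\lambda^{-1}|P_n(\hat\psi v)|\le Ct^{2m+p}/\lambda=C(t/t_*)^{2m+p/2-s}t^{s+p/2}.$$

Take $t$ to be a small fixed multiple of $t_*$. On this event, $|\int z\Phi|\ge ct^{s+p/2}$.

The functional $u\mapsto\int u\Phi$ has norm at most $Ct^{p/2}$ on $\Theta_0$. On $\Theta_1$ it equals $t^{2m}J(u,v)$ and has norm at most $Ct^{m+p/2}$. Its norm on $\Theta_b$ is therefore at most $Ct^{a+p/2}$. Hence $\|z\|_b\ge c\lambda^q$ with probability at least $1/2$.

Use this $\theta_0$ for those $n$ at which $\lambda^q$ is the larger term of $r_n$. For the other $n$, use $\theta_0=0$. Then $\beta=0$, (3.1) gives $\|R\|_b=o_p(r_n)$, and the Paley–Zygmund argument of Step 1 applies. ∎

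### Proof of Corollary 3.2

Under A.3, minimize $r_n$ in Theorem 3.1. By passing to subsequences, it remains to rule out $N=O(\log n)$.

Take $\theta_0=0$ and $t=n^{-1/p}$. Since $\Pr\{\psi(e)>0\}>0$ and $\zeta$ is continuous, there is $c_1>0$ with $\Pr\{\psi(e-c_1)>c_1\}>0$. Call $i$ *isolated* if $\psi(e_i-c_1)>c_1$ and the ball of radius $t$ about $X_i$ lies in $\mathbb I$ and contains no other design point. Each index is isolated with probability at least $c$. So at least $cn/2$ indices are isolated with probability at least $c/2$.

For isolated $i$, the balls $B_i=\mathbb B(X_i,t/2)$ are disjoint. By (A.1), $\tilde\theta(y)=\hat\theta(X_i+ty)$ satisfies

$$(-\Delta)^m\tilde\theta=N^{-1/\nu}\hat\psi_i\delta_0\qquad\text{on }|y|<1/2.$$

Testing against a fixed bump function gives $N^{-1/\nu}|\hat\psi_i|\le Cn\int_{B_i}|\hat\theta|$. The fundamental solution of $(-\Delta)^m$ is continuous because $2m>p$. Subtract the appropriate multiple of it and apply the interior estimate for polyharmonic functions. This gives $|\hat\theta(X_i)|\le Cn\int_{B_i}|\hat\theta|$.

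By monotonicity, either $|\hat\theta(X_i)|\ge c_1$ or $\hat\psi_i>c_1$. Summing over isolated indices gives $\|\hat\theta\|_b\ge c\int|\hat\theta|\ge c\min(1,N^{-1/\nu})$ with probability bounded away from zero. This excludes every polynomial rate. ∎

### Proof of Theorem 3.3

We prove both bounds for the larger norm $\|R\|_{b,\lambda}$, and may assume $b\ge1$. By (A.1), $R=K\{(\hat\psi-\psi(e))P_n+zP\}$. Since $z=U+R$, we have $R=T+K\pi$, where

$$T=K\big[\{\psi(e_i-U_i)-\psi(e_i)\}P_n+UP\big],\qquad\pi=RP-\tilde DP_n,\qquad\tilde D_i=\psi(e_i-U_i)-\hat\psi_i.$$

**Step 1: reduction to $T$.** We have $z(X_i)=U_i+R(X_i)+O(1/N)$. By monotonicity, for $B\in\mathcal B_\epsilon$,

$$M_B(\inf_BR-C/N)\le|B|^{-1}P_n(\tilde D1_B)\le M_B(\sup_BR+C/N).$$

Similarly, $|B|^{-1}P_n(|\tilde D|1_B)\le M_B(y)-M_B(-y)$ with $y=\sup_B|R|+C/N$. Lemma A.2 and Proposition 5.3(i) give $\|R\|_\infty=o_p(1)$, so Lemma A.4 applies at these arguments. Whp, for all $B$,

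$$\frac{|\pi(B)|}{|B|}\le C\big(\epsilon\sup_B|R|+\operatorname{osc}_BR+\tau_B\big),\qquad\frac{|\pi|(B)}{|B|}\le C\big(\sup_B|R|+\tau_B\big).$$

For $v\in H^m$, Proposition 5.1(i) gives

$$\sum_B|B|\sup_Bv^2\le C\|v\|_{1,\lambda}^2,\qquad\sum_B|B|(\operatorname{osc}_Bv)^2\le C\epsilon\|v\|_{1,\lambda}^2.$$

Also $|\int v\,d\pi|\le\sum_B\{|\pi(B)|\sup_B|v|+|\pi|(B)\operatorname{osc}_Bv\}$. Cauchy–Schwarz and duality give the first inequality below, and Proposition 5.2(ii) gives the second:

$$\|R-T\|_{1,\lambda}\le C(\epsilon^{1/2}\|R\|_{1,\lambda}+\tau),\qquad\|R-T\|_{b,\lambda}\le C(\|R\|_{1,\lambda}+\tau).\tag{A.12}$$

Here $C$ is independent of $\epsilon$. Fixing $\epsilon$ small gives $\|R\|_{b,\lambda}\le C(\|T\|_{b,\lambda}+\tau)$ whp.

**Step 2: the size of $T$.** From now on, let $F(e,u)=\chi(e,u)-\psi(e)$ and $\eta_i=F(e_i,U_i)$. Write $T=T_0+T_1$, with

$$T_0=K(\eta P_n),\qquad T_1=K\{U(P-P_n)\}+K\big[\{U(X_i)-\zeta(U_i)\}P_n\big].$$

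Since $|U(X_i)-\zeta(U_i)|\le C(N^{-1}+U_i^2)$, Proposition 5.2(ii) and (A.8) bound the last term by $O_p(N^{-1}+\|\beta\|_{L^4}^2)$. By independence, $E\|K\{\beta(P-P_n)\}\|_{b,\lambda}^2\le C\|\beta\|_0^2/N$. Integrating over the errors and then conditioning on $X_1$ gives

$$E\|K\{L(P-P_n)\}\|_{b,\lambda}^2=\frac{\sigma^2}nE\|K\{K_{X_1}(P-P_n)\}\|_{b,\lambda}^2\le\frac Cn\Big(\frac1{nh^{2p}}+\frac1{n^2h^{3p}}\Big)\le\frac C{N^2}.$$

Thus

$$\|T_1\|_{b,\lambda}=O_p(N^{-1}+\|\beta\|_{L^4}^2).\tag{A.13}$$

Finally, $\|T_0\|_{b,\lambda}^2=n^{-2}\sum_{i,j}\eta_i\eta_jK^{(2-b)}(X_i,X_j)$. On $\mathcal D$, Lemma A.3 and (5.1) give

$$E_X\|T_0\|_{b,\lambda}^2\le CN^{-1}P_n(E_X\eta_i^2)+CN^{-2}.$$

We have $EF(e,u)^2\le CE|F(e,u)|\le C|u|$, so $E_X\eta_i^2\le C\varepsilon_i$. Under A.4, $E_X\eta_i^2\le C\varepsilon_i^2$. Together with (A.13) and the bounds on $\tau$, these give (3.1) and (3.2). ∎

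### Proof of Theorem 3.4

Under (3.3), $\|R\|_{1,\lambda}=O_p(N^{-3/4})$. Since $\epsilon$ in (A.12) is arbitrary, (A.13) gives $\|R-T_0\|_0=o_p(N^{-3/4})$. We first show that, for each integer $j\ge0$,

$$N^{3/2}\sum_\mu s_\mu^jR_\mu^2=\kappa k_{j+2}\Gamma_n+o_p(1).\tag{A.14}$$

We may replace $R$ by $T_0$. The sum then becomes $n^{-1}\sum_{i,l}S_{il}\eta_i\eta_l$, where $S_{il}=K^{(j+2)}(X_i,X_l)/n$. We work on $\mathcal D$, and put $\bar\varepsilon^2=P_n\varepsilon_i^2=O_p(1/N)$.

**Step 1: the off-diagonal part.** Expand its square and apply Lemma A.3. By (A.8), $E_Xa_I^2\le C\sum_{i\in I}\varepsilon_i^2$. The symmetric matrices $S$ and $H$ both satisfy (5.1).

Terms with two or three distinct indices contribute at most $C\bar\varepsilon^2/(nN)$. For four distinct indices, the term $a_IN^{-3}$ of the lemma contributes at most $C\bar\varepsilon N^{-3}$. In the other term, a factor $H$ links the two pairs. Three of the indices can then be summed by (5.1), which again gives $C\bar\varepsilon^2/(nN)$.

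The conditional second moment is therefore $O_p(h^pN^{-3}+N^{-7/2})$. So the off-diagonal part is $o_p(N^{-3/2})$.

**Step 2: the diagonal part.** It equals $N^{-1}P_n(w_i\eta_i^2)$, where the weights $w_i=h^pK^{(j+2)}(X_i,X_i)$ are bounded. By A.4′, $v(u):=EF(e,u)^2=\kappa|u|+o(|u|)$. The function $F^2-v$ is admissible and has second moment at most $C|u|$. By Lemma A.3,

$$E_X\big[P_n\{w_i(\eta_i^2-v(U_i))\}\big]^2\le C(\bar\varepsilon/n+N^{-2})=o_p(1/N).$$

Since $\max_i|U_i|=o_p(1)$ and $P_n|U_i|=O_p(N^{-1/2})$, it follows that

$$P_n(w_i\eta_i^2)=\kappa P_n(w_i|U_i|)+o_p(N^{-1/2}).$$

By (5.1), changing one error changes $P_n(w_i|U_i|)$ by at most $C/n$. The Efron–Stein inequality bounds its conditional variance by $C/n=o(1/N)$.

For the conditional mean we use the following normal approximation (Chen et al., 2011). If independent centered variables $\xi_l$ have total variance $s^2$, their sum is within $Cs^{-2}\sum_lE|\xi_l|^3$ of $sZ$ in Wasserstein distance. With $\sigma_i^2=\sum_{l\ne i}H_{il}^2$, this gives

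$$E_X|U_i|=E_X|\beta(X_i)+\sigma\sigma_iZ|+O(1/N).$$

Given $X_i$, the variable $N\sigma_i^2$ has mean $(1-n^{-1})h^pK^{(2)}(X_i,X_i)$ and variance at most $C/N$. Proposition 5.2(iii) and bounded convergence therefore show that, in mean square,

$$N^{1/2}\sigma_i-I_0^{1/2}f(X_i)^{(\nu-1)/2}\to0,\qquad w_i-k_{j+2}f(X_i)^{\nu-1}\to0.$$

After these substitutions, $N^{1/2}P_n(w_iE_X|U_i|)$ becomes an average of iid variables with mean $k_{j+2}\Gamma_n$. Their second moments are bounded by (3.3). Chebyshev's inequality proves (A.14).

**Step 3: all Sobolev norms.** The left side of (A.14) is the $j$th moment of the measure $\Pi_n=N^{3/2}\sum_\mu R_\mu^2\delta_{s_\mu}$ on $[0,1]$. The number $k_{j+2}$ is the $j$th moment of the image $\Pi$ of $(2\pi)^{-p}(1+|y|^{2m})^{-2}dy$ under $y\mapsto(1+|y|^{2m})^{-1}$. By Weierstrass approximation, for every continuous $g$ on $[0,1]$,

$$\int g\,d\Pi_n=\kappa\Gamma_n\int g\,d\Pi+o_p(1).$$

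The case $b=0$ follows with $g=1$. For $b>0$,

$$N^{3/2}\lambda^b\|R\|_b^2=\int(\lambda+s^{-1}-1)^b\,d\Pi_n(s),\qquad I_b=\int(s^{-1}-1)^b\,d\Pi(s).$$

After truncation at a level $M$, the first integrand converges uniformly to the continuous function $\min\{M,(s^{-1}-1)^b\}$. For $b<b'<2-\nu$, the truncation error is at most $M^{1-b'/b}N^{3/2}\|R\|_{b',\lambda}^2$. By the proof of Theorem 3.3, this is $M^{1-b'/b}O_p(1)$. Letting $M\to\infty$ proves the expansion.

The statements about $\Gamma_n$ follow from $E|tZ|\le E|y+tZ|\le|y|+E|tZ|$. ∎

## Appendix B: Proofs of the propositions in Section 5

*Proof of Proposition 5.1.* Since $m-p/2\ge1/2$, $H^m$ embeds in $C^{0,1/2}$ on the unit cube. There, all intermediate derivatives are bounded in $L^2$ by $C(\|u\|_{L^2}+\|\nabla^mu\|_{L^2})$ (Adams and Fournier, 2003). Scaling gives (i).

For (ii), note that $|\partial^\alpha w|\le C|\epsilon|r^{-|\alpha|}w$ for $1\le|\alpha|\le m$. Also, $w$ varies by a bounded factor on dyadic cubes of side comparable to $r$. Apply Leibniz's rule and the scaled intermediate derivative bound on each such cube, and sum. ∎

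*Proof of Proposition 5.2.* (i) Proposition 5.1(i) gives $K(x,x)\le Ch^{-p}$. Take the weight of Proposition 5.1(ii) with $r=h$ and a small fixed $\epsilon>0$. Then

$$c\int w(K_x^2+\lambda|\nabla^mK_x|^2)\le V(K_x,wK_x)+\lambda J(K_x,wK_x)=w(x)K(x,x)\le Ch^{-p}.$$

Proposition 5.1(i), on the cube of $\mathcal B_1$ containing $y$, gives $K(x,y)^2\le Ch^{-2p}/w(y)$. This is the case $a=1$. Larger integers follow from

$$K^{(a+1)}(x,y)=\int K^{(a)}(x,t)K(t,y)f(t)\,dt.\tag{B.1}$$

For $\nu<a<1$, use

$$s_\mu^a=\frac{\sin\pi a}\pi\int_0^\infty\frac{t^{-a}}{1+t}\Big(1+\frac{\lambda\gamma_\mu}{1+t}\Big)^{-1}dt.$$

The kernel with parameter $\lambda/(1+t)$ is bounded by $Ch^{-p}(1+t)^\nu e^{-c|x-y|/h}$, and $\int_0^\infty t^{-a}(1+t)^{\nu-1}dt<\infty$. Tonelli's theorem on the diagonal and Cauchy–Schwarz justify exchanging the sum and the integral.

(ii) We may assume $b\ge1$. Then $\|K\pi\|_{b,\lambda}^2=\iint K^{(2-b)}d\pi\,d\pi$. Part (i) and Schur's test give the bound for $\mathcal B_1$. Refining the partition can only increase the right side.

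(iii) Fix $y\in\mathbb R^p$ and put $u_h(t)=h^pK(x+hy,x+ht)$. On $(\mathbb I-x)/h$,

$$\int\{f(x+ht)u_hv+\nabla^mu_h\cdot\nabla^mv\}\,dt=v(y).$$

Taking $v=u_h$ bounds $u_h$ in $H^m$. Every subsequence therefore has a further subsequence converging locally, both weakly in $H^m$ and uniformly. The limit $u\in H^m(\mathbb R^p)$ solves $f(x)u+(-\Delta)^mu=\delta_y$. The unique such solution is $k(\cdot-y)$, where $k$ has Fourier transform $(f(x)+|\cdot|^{2m})^{-1}$. By (B.1), part (i) and dominated convergence,

$$h^pK^{(j)}(x,x)\to f(x)^{j-1}k^{*j}(0)=k_jf(x)^{\nu-1}.\qquad∎$$

*Proof of Proposition 5.3.* (i) We have $E\|L\|_{1,\lambda}^2=\sigma^2EK(X,X)/n\le C/N$. Bernstein's inequality and Proposition 5.2(i) give $\Pr(|L(x)|>\delta)\le2e^{-cN\delta^2}$ for $\delta\le1$. Within a cube of $\mathcal B_1$, Proposition 5.1(i) gives $|L(x)-L(y)|\le Ch^{-p}(|x-y|/h)^{1/2}$. A union bound over a grid of size polynomial in $n$ yields $\|L\|_\infty=o_p(1)$.

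Since $\int K_xf=1$, we have $\beta(x)=\int K(x,y)\{\theta_0(y)-\theta_0(x)\}f(y)\,dy$. Equicontinuity and Proposition 5.2(i) give $\|\beta\|_\infty\to0$.

(ii) Apply Bernstein's inequality and a union bound over the cubes.

(iii) Let $n_B$ be the number of design points in $B$. Let $d_B$ be the Kolmogorov distance between the empirical law of their errors and the law of $e$, with $d_B=0$ if $n_B=0$. Since $\psi$ has bounded variation,

$$n|B|\xi_B\le C\{n_Bd_B+|n_B-nP(B)|\}.$$

Both claims follow from Bernstein's inequality for $n_B$ and the bound $\Pr(d_B>y\mid n_B)\le2e^{-2n_By^2}$ (Massart, 1990). ∎

## References

Adams, R. A. and Fournier, J. J. F. (2003). *Sobolev Spaces*, 2nd ed. Academic Press.

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton Univ. Press.

Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

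Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Cox, D. D. (1983). Asymptotics for M-type smoothing splines. *Ann. Statist.* **11** 530–551.

Cox, D. D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.* **18** 1676–1695.

Csörgő, M. and Shi, Z. (2005). An $L^p$-view of the Bahadur–Kiefer theorem. *Period. Math. Hungar.* **50** 79–98.

DeVore, R. A. and Sharpley, R. C. (1993). Besov spaces on domains in $\mathbb R^d$. *Trans. Amer. Math. Soc.* **335** 843–864.

Edmunds, D. E. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge Univ. Press.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110** 14557–14562.

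Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.* **21**. arXiv:1702.07254.

Kalogridis, I. (2020). Asymptotics for M-type smoothing splines with non-smooth objective functions. arXiv:2002.04898.

Kalogridis, I. (2022). Robust thin-plate splines for multivariate spatial smoothing. arXiv:2207.13931.

Kalogridis, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* **38** 1323–1342.

Li, Y., Zhang, H. and Lin, Q. (2024). On the saturation effect of kernel ridge regression. arXiv:2405.09362.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

Nychka, D. (1995). Splines as local smoothers. *Ann. Statist.* **23** 1175–1197.

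Portnoy, S. (1997). Local asymptotics for quantile smoothing splines. *Ann. Statist.* **25** 414–434.

Shang, Z. (2010). Convergence rate and Bahadur type representation of general smoothing spline M-estimates. *Electron. J. Stat.* **4** 1411–1442.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* **41** 2608–2638.

Silverman, B. W. (1984). Spline smoothing: The equivalent variable kernel method. *Ann. Statist.* **12** 898–916.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

Zhang, H., Li, Y., Lu, W. and Lin, Q. (2023). On the optimality of misspecified kernel ridge regression. arXiv:2305.07241.
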